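# A LIPSCHITZ–HÖLDER DICHOTOMY FOR ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic elliptic control problem in two or three dimensions, with a control constraint and a mixed control-state constraint, is studied under $L^2$ and $L^\infty$ perturbations of its data. Lipschitz stability of the solution was known when the two active sets are uniformly separated. It is shown to hold near a parameter if and only if either this separation holds or every pair of Lagrange multipliers has a uniformly positive sum. Near every other parameter the optimal control is Hölder continuous in $L^2$ with exponent $1/2$, and with no larger exponent.

## 1. Introduction

We study the dependence on $\delta$ of the solution $(y_\delta,u_\delta)$ of the problem

$$\text{Minimize}\quad \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u-u_d\|_{L^2(\Omega)}^2-\int_\Omega (y\,\delta_1+u\,\delta_2)\,dx \qquad(\mathbf P(\delta))$$

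over $u\in L^2(\Omega)$, subject to

$$Ay=u+\delta_3\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1}$$

$$s_1:=u-\delta_4\ge0,\qquad s_2:=\varepsilon u+y-y_c-\delta_5\ge0\quad\text{ in }\Omega. \tag{1.2}$$

Here $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded convex or $C^{1,1}$ domain, $A$ is a coercive elliptic operator with Lipschitz leading coefficients, and $\varepsilon,\gamma>0$ are fixed. The parameter $\delta$ ranges over

$$Z:=L^2(\Omega)\times L^\infty(\Omega)\times L^2(\Omega)\times L^\infty(\Omega)\times L^\infty(\Omega),$$

normed by the sum of the five norms.

Alt, Griesse, Metla and Rösch [1, Theorem 4.2] proved the estimate

$$\|y_{\delta'}-y_\delta\|_{H^2(\Omega)}+\|u_{\delta'}-u_\delta\|_{L^\infty(\Omega)}\le L\,\|\delta'-\delta\|_Z \tag{1.3}$$

for $\delta,\delta'$ near a parameter at which the two active sets are uniformly separated. Such estimates underlie the convergence theory of the SQP method [6]. Separation is a real restriction: for continuous data it fails as soon as the active sets have one point in common.

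We drop this hypothesis and determine exactly where (1.3) holds. Under the standing assumptions (A1)–(A3) below, Theorem 5.1 gives the following alternative at every $\bar\delta\in Z$.

* Suppose the active sets are uniformly separated, or every pair of multipliers has a uniformly positive sum. Then (1.3) holds near $\bar\delta$, and $L$ depends only on $\Omega,A,\varepsilon,\gamma$. These parameters form an open dense subset of $Z$.
* Otherwise the solution is Hölder continuous near $\bar\delta$ in $H^2(\Omega)\times L^2(\Omega)$ with exponent $1/2$. Every neighborhood of $\bar\delta$ contains pairs $\delta,\delta'$, at arbitrarily small distances $t$, with $\|u_{\delta'}-u_\delta\|_{L^2(\Omega)}\ge c\,t^{1/2}|\log t|^{-2}$.

So no intermediate Hölder exponent occurs in these norms. Without separation we also show that the control is continuous in $L^\infty(\Omega)$, and Hölder continuous in $L^q(\Omega)$, $2\le q<\infty$, with exponent $1/q$ on bounded sets of parameters. An example shows that the exponent $1/q$ is optimal in general.

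Several earlier results are close to ours. Lipschitz stability has been characterized for elliptic problems with pure control constraints [12], and for solutions together with multipliers in the control of ordinary differential equations [4]. The exponent $1/2$ is familiar as an upper estimate under quadratic growth [2], and Hölder estimates for elliptic problems with mixed constraints are given in [10, 13, 15]. In [15], which develops the method of [10], the $L^2$ estimate needs no separation, whereas the $L^\infty$ estimate does. Proposition 3.5 of [1] shows that *multipliers* can lose uniqueness under perturbations that are small in $L^2$. We know of no earlier converse to (1.3) for the solution itself, nor of a result excluding the exponents between $1/2$ and $1$. The phenomenon is infinite-dimensional: a strictly convex quadratic program in $\mathbb R^n$ is Lipschitz stable under such perturbations even when its active constraints are dependent [16].

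The main work lies in the lower bound. Where both constraints are active they prescribe the state, and this state must be produced by the control acting on the inactive set. That is an ill-posed problem. Since the sets involved are merely measurable, its singular functions are not known to obey adequate $L^\infty$ bounds. We therefore select the doubly active set by an extremal problem and combine singular functions with random signs.

Section 2 discusses the optimality system, and Section 3 contains the upper estimates. Section 4 analyzes a family of auxiliary problems near a given parameter. The main results are in Section 5. The proof of a Hilbert space statement is deferred to the Appendix.

## 2. Properties of the Optimality System

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. Pointwise relations hold almost everywhere. The standing assumptions are those of [1].

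**Assumptions**

**(A1)** $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain, either convex or of class $C^{1,1}$.

**(A2)** $Ay=-\operatorname{div}(A_0\nabla y)+b\cdot\nabla y+a_0y$, where $A_0$ is Lipschitz on $\overline\Omega$ and uniformly elliptic, and $b,a_0$ are bounded. The associated bilinear form is coercive on $H_0^1(\Omega)$.

**(A3)** $\varepsilon,\gamma>0$, $y_d\in L^2(\Omega)$ and $u_d,y_c\in L^\infty(\Omega)$.

Constants $C$ depend only on $\Omega,A,\varepsilon,\gamma$. Constants $C_R$ may also depend on $y_d,u_d,y_c$ and on a bound $R$ for the norms of the parameters.

For measurable $\theta:\Omega\to[0,1]$ let $A_\theta:=A+\theta/\varepsilon$. Denote by $S_\theta$ and $S_\theta^*$ the solution operators of $A_\theta$ and its adjoint in $H_0^1(\Omega)$, and put $S:=S_0$.

**Lemma 2.1.** *There is $\beta\in(0,1)$ such that, for all $\theta$ and all $f\in L^2(\Omega)$,*

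$$\|S_\theta f\|_{H^2(\Omega)}+\|S_\theta f\|_\infty+\|S_\theta^*f\|_{C^{0,\beta}(\overline\Omega)}\le C\|f\|_2,\qquad \|S_\theta f\|_2\le C\|f\|_1 .$$

*If $f\ge0$ and $f\ne0$, then $S_\theta f$ and $S_\theta^*f$ are positive in $\Omega$. If $A_\theta y=0$ in a ball $B_{4r}\subset\Omega$, then*

$$\sup_{B_r}y^2\le Cr^{-N}\int_{B_{2r}}y^2\,dx. \tag{2.1}$$

*Proof.* For $\theta=0$ the first estimate combines $H^2$ regularity [1, Lemma 2.2] with the global Hölder estimate [5, Theorems 8.15 and 8.29], which applies since $2>N/2$. For general $\theta$, coercivity gives $\|S_\theta f\|_2\le C\|f\|_2$, and $S_\theta f=S(f-\theta S_\theta f/\varepsilon)$. The adjoint is treated likewise. The second estimate follows by duality.

Testing with the negative part gives nonnegativity, and the weak Harnack inequality [5, Theorem 8.18] gives positivity. Estimate (2.1) is [5, Theorem 8.17]. ☐

A large constant control is feasible, because $S1\ge0$. By uniform convexity, $(\mathbf P(\delta))$ therefore has a unique solution. Its optimality system is

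$$y=S(u+\delta_3),\qquad p=S^*(y_d+\delta_1-y+\mu_2), \tag{2.2}$$

$$\lambda:=\mu_1+\varepsilon\mu_2=\gamma(u-u_d)-\delta_2-p, \tag{2.3}$$

$$\mu_i\ge0,\qquad s_i\ge0,\qquad \mu_is_i=0\qquad(i=1,2). \tag{2.4}$$

By convexity this system is sufficient for optimality. Let $\Lambda(\delta)$ be the set of $\mu=(\mu_1,\mu_2)\in L^2(\Omega)^2$ that satisfy it together with $(y_\delta,u_\delta)$. At almost every point one of the nonnegative numbers $s_1,s_2,\lambda$ vanishes. Hence every $\mu\in\Lambda(\delta)$ gives

$$u=\max\Big\{\delta_4,\ \frac{y_c+\delta_5-y}{\varepsilon},\ u_d+\frac{p+\delta_2}{\gamma}\Big\}, \tag{2.5}$$

a form of the projection formula of [1, Lemma 2.7]. Regular multipliers for such constraints go back to [14]. We need a uniform bound and include its short proof.

**Lemma 2.2.** *The set $\Lambda(\delta)$ is nonempty. If $\|\delta\|_Z\le R$, then every $\mu\in\Lambda(\delta)$ satisfies*

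$$\|u_\delta\|_\infty+\|\mu_1\|_\infty+\|\mu_2\|_\infty+\|p\|_{C^{0,\beta}(\overline\Omega)}\le C_R .$$

*Proof.* Comparison with a constant feasible control gives $\|u\|_2+\|y\|_\infty\le C_R$. Since $\mu_2\ge0$, we have $p\ge S^*(y_d+\delta_1-y)\ge-C_R$. On $\{\lambda>0\}$ we have $\min\{s_1,s_2\}\le0$ and thus $u\le C_R$. So (2.3) gives $0\le\lambda\le C_R$ in $\Omega$. This bounds $\mu_1$ and $\mu_2$, then $p$ by (2.2), and finally $u$ by (2.3).

For existence, replace the constraint $s_2\ge0$ by the penalty $\frac k2\|\min\{0,s_2\}\|_2^2$. The penalized solution $u^k$ satisfies (2.2), (2.3), and (2.4) for $i=1$, with $\mu_2^k=k\max\{0,-s_2^k\}$. The argument above applies unchanged and bounds $\mu^k$ in $L^\infty$. By uniform convexity, $u^k\to u_\delta$ in $L^2(\Omega)$. Since $(\mu_i^k,s_i^k)\le0$, every weak* limit point of $\mu^k$ lies in $\Lambda(\delta)$. ☐

**Definition 2.3.** *With the slacks $s_i$ evaluated at $(y_\delta,u_\delta)$, put $\sigma(\delta):=\operatorname{ess\,inf}_\Omega\max\{s_1,s_2\}$. Let $\mathcal G$ be the set of $\delta\in Z$ satisfying at least one of the conditions*

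**(A4)** $\sigma(\delta)>0$,

**(A5)** $\operatorname{ess\,inf}_\Omega(\mu_1+\varepsilon\mu_2)>0$ *for every* $\mu\in\Lambda(\delta)$.

Condition (A4) at $\delta=0$ is the separation hypothesis of [1]. Neither condition is a standing assumption here.

**Remark 2.4.** Condition (A5) allows the active sets to coincide. Consider the example of [1, Remark 2.6], where $A=-\Delta$, $y_d=y_c=0$, $u_d=-(\varepsilon+S1)/\gamma$ and $\delta=0$. Both constraints are active everywhere and the multipliers are not unique. For any of them, $z:=S1-p$ satisfies $\lambda=\varepsilon+z$ and $-\Delta z=1-\mu_2\ge-z/\varepsilon$. Hence $z\ge0$, and (A5) holds.

## 3. Stability Analysis without Separation

Let $\mu\in\Lambda(\delta)$ and $\mu'\in\Lambda(\delta')$. A hat denotes a difference, so that $\hat\delta=\delta'-\delta$, $\hat u=u_{\delta'}-u_\delta$, and so on.

By (2.2), $(\hat u+\hat\delta_3,\hat p)=(\hat y,\hat\delta_1-\hat y+\hat\mu_2)$. By (2.4), $\hat\mu_i\hat s_i\le0$. Testing the difference of the equations (2.3) with $\hat u$ therefore gives, as in [1],

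$$\|\hat y\|_2^2+\gamma\|\hat u\|_2^2\le(\hat\delta_1,\hat y)+(\hat\delta_2,\hat u)-(\hat\delta_3,\hat p)+(\hat\delta_4,\hat\mu_1)+(\hat\delta_5,\hat\mu_2). \tag{3.1}$$

### 3.1. Hölder Estimates and Continuity

**Proposition 3.1.** *If $\|\delta\|_Z,\|\delta'\|_Z\le R$ and $2\le q<\infty$, then*

$$\|\hat y\|_{H^2(\Omega)}\le C_R\|\hat\delta\|_Z^{1/2},\qquad \|\hat u\|_q\le C_R\|\hat\delta\|_Z^{1/q}.$$

*Proof.* Lemma 2.2 and (3.1) give $\|\hat u\|_2^2\le C_R\|\hat\delta\|_Z$. Now use Lemma 2.1 and $\|\hat u\|_q^q\le\|\hat u\|_\infty^{q-2}\|\hat u\|_2^2$. ☐

**Proposition 3.2.** *Let $\delta^k\to\delta$ in $Z$ and $\mu^k\in\Lambda(\delta^k)$. Then $u_{\delta^k}\to u_\delta$ in $L^\infty(\Omega)$. Along a subsequence, $\lambda^k\to\mu_1+\varepsilon\mu_2$ in $L^\infty(\Omega)$ for some $\mu\in\Lambda(\delta)$.*

*Proof.* By Lemma 2.2, every subsequence has a further subsequence along which $\mu^k\rightharpoonup^*\mu$ and $p^k\to p$ uniformly. By Proposition 3.1 the states converge uniformly and the slacks converge in $L^2(\Omega)$. Thus $\mu\in\Lambda(\delta)$, with adjoint state $p$. Formula (2.5) gives $u_{\delta^k}\to u_\delta$ in $L^\infty(\Omega)$, and then (2.3) gives the convergence of $\lambda^k$. The limit $u_\delta$ does not depend on the subsequence, so the whole sequence of controls converges. ☐

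### 3.2. Lipschitz Estimates

The next estimate is global. Its extra term measures how much is transferred from one multiplier to the other. The proof extends the elimination of $\mu_2$ in [1, Lemma 3.1].

**Proposition 3.3.** *For all $\delta,\delta'\in Z$ and all choices of multipliers,*

$$\|\hat y\|_{H^2(\Omega)}+\|\hat u\|_\infty+\|\hat p\|_\infty\le C\big(\|\hat\delta\|_Z+\|\omega\|_2\big),\qquad \omega:=|\hat\mu_1|+\varepsilon|\hat\mu_2|-|\hat\lambda| .$$

*Proof.* Let $\theta:=\varepsilon|\hat\mu_2|/(|\hat\mu_1|+\varepsilon|\hat\mu_2|)$, with $0/0:=0$, and let $r:=\varepsilon\hat\mu_2-\theta\hat\lambda$. Where $\hat\mu_1\hat\mu_2\ge0$ we have $r=0$. Elsewhere $|r|\le2\min\{|\hat\mu_1|,\varepsilon|\hat\mu_2|\}=\omega$. From (2.2) and (2.3),

$$\hat p=S_\theta^*\Big(\hat\delta_1-\hat y+\frac{\theta(\gamma\hat u-\hat\delta_2)+r}{\varepsilon}\Big).$$

Put $d:=\|\hat\delta\|_Z+\|\omega\|_2$. Lemma 2.1, (2.3) and the definition of $\omega$ give

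$$\|\hat y\|_{H^2(\Omega)}+\|\hat p\|_\infty+\|\hat\mu_1\|_2+\|\hat\mu_2\|_2\le C(d+\|\hat u\|_2).$$

Inserting this in (3.1) yields $\|\hat u\|_2^2\le Cd\,(d+\|\hat u\|_2)$, and so $\|\hat u\|_2\le Cd$. The bound for $\|\hat u\|_\infty$ follows from (2.5). ☐

**Lemma 3.4.** *Each $\bar\delta\in\mathcal G$ has a neighborhood contained in $\mathcal G$ on which (1.3) holds with $L=C$.*

*Proof.* Suppose that $\bar\delta$ satisfies (A4), with slacks $\bar s_i$, and let $D:=\{\bar s_1\ge\bar s_2\}$. By Proposition 3.2, for $\delta$ near $\bar\delta$ we have $s_1\ge\sigma(\bar\delta)/2$ on $D$ and $s_2\ge\sigma(\bar\delta)/2$ off $D$. So (A4) persists, $\mu_1=0$ on $D$, and $\mu_2=0$ off $D$. For two such parameters $\omega=0$, and Proposition 3.3 applies.

Suppose that $\bar\delta$ satisfies (A5). Then so do all nearby parameters. Otherwise there would be $\delta^k\to\bar\delta$ and $\mu^k\in\Lambda(\delta^k)$ with $\operatorname{ess\,inf}\lambda^k=0$, and Proposition 3.2 would produce $\mu\in\Lambda(\bar\delta)$ with $\operatorname{ess\,inf}\lambda=0$.

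Under (A5) some constraint is active at almost every point, so $u=\max\{\delta_4,(y_c+\delta_5-y)/\varepsilon\}$. A difference of two maxima lies between the differences of their entries. Hence there is a measurable $\theta$ with values in $[0,1]$ such that

$$\hat u=(1-\theta)\hat\delta_4+\theta\,\frac{\hat\delta_5-\hat y}{\varepsilon},\qquad \hat y=S_\theta\Big(\hat\delta_3+(1-\theta)\hat\delta_4+\frac{\theta\hat\delta_5}{\varepsilon}\Big).$$

Lemma 2.1 completes the proof. ☐

## 4. Analysis of a Family of Auxiliary Problems

### 4.1. Perturbations That Preserve the Solution

Fix $\bar\delta\in Z$, with solution $(\bar y,\bar u)$ and slacks $s_1,s_2$. Fix also $\mu\in\Lambda(\bar\delta)$, with associated $p$ and $\lambda$.

**Lemma 4.1.** *Let $\tilde s_i,\tilde\mu_i\in L^\infty(\Omega)$ be nonnegative with $\tilde s_i\tilde\mu_i=0$, and put $\tilde\lambda:=\tilde\mu_1+\varepsilon\tilde\mu_2$. Then $(\bar y,\bar u)$ solves a problem $(\mathbf P(\tilde\delta))$ with slacks $\tilde s_i$ and multipliers $\tilde\mu_i$, where*

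$$\|\tilde\delta-\bar\delta\|_Z\le\|\tilde s_1-s_1\|_\infty+\|\tilde s_2-s_2\|_\infty+\|\tilde\lambda-\lambda\|_\infty+\|S^*(\tilde\mu_2-\mu_2)\|_\infty .$$

*Proof.* Put $\tilde p:=p+S^*(\tilde\mu_2-\mu_2)$ and

$$\tilde\delta:=\bar\delta+\big(0,\ p-\tilde p+\lambda-\tilde\lambda,\ 0,\ s_1-\tilde s_1,\ s_2-\tilde s_2\big).$$

Then (2.2)–(2.4) hold. ☐

**Lemma 4.2.** *For every $\eta>0$ there is a measurable $D\subset\{\lambda>0\}$ such that $s_2=0$ on $D$, $s_1=0$ on $\{\lambda>0\}\setminus D$, and $\|S^*(\chi_D\lambda/\varepsilon-\mu_2)\|_\infty\le\eta$.*

*Proof.* Let $\theta:=\varepsilon\mu_2/\lambda$ where $\lambda>0$, and $\theta:=0$ elsewhere. Characteristic functions are weak* dense among the functions with values in $[0,1]$. So there are sets $D_k$ with $\{\theta=1\}\subset D_k\subset\{\theta>0\}$ and $\chi_{D_k}\rightharpoonup^*\theta$. We have $\mu_2>0$ on $D_k$ and $\mu_1>0$ on $\{\lambda>0\}\setminus D_k$. Moreover $\chi_{D_k}\lambda/\varepsilon\rightharpoonup\mu_2$ in $L^2(\Omega)$, and $S^*:L^2(\Omega)\to L^\infty(\Omega)$ is compact. Take $D=D_k$ with $k$ large. ☐

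Now suppose that $\bar\delta\notin\mathcal G$, and choose $\mu$ with $\operatorname{ess\,inf}\lambda=0$. Let $0<\eta<1$. The sets $\{\max\{s_1,s_2\}<\eta\}$ and $\{\lambda<\eta\}$ both have positive measure. Choose a subset $E$ of the first with $0<|E|\le\eta^2$, so small that

$$I:=\{\lambda<\eta\}\setminus E$$

has positive measure. With $D$ from Lemma 4.2, put

$$\Omega_2:=D\setminus(E\cup I),\qquad \Omega_1:=\Omega\setminus(I\cup\Omega_2).$$

Then $E\subset\Omega_1$, $s_1=0$ on $\Omega_1\setminus E$, and $s_2=0$ on $\Omega_2$.

For measurable $F\subset E$, let $\delta^F$ be the parameter that Lemma 4.1 assigns to the following data.

| set | $\tilde s_1$ | $\tilde s_2$ | $\tilde\mu_1$ | $\varepsilon\tilde\mu_2$ |
|---|---|---|---|---|
| $I$ | $s_1+\eta$ | $s_2+\eta$ | $0$ | $0$ |
| $\Omega_2$ | $s_1+\eta$ | $0$ | $0$ | $\lambda+\eta$ |
| $\Omega_1\setminus F$ | $0$ | $s_2+\eta$ | $\lambda+\eta$ | $0$ |
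| $F$ | $0$ | $0$ | $\lambda+\eta$ | $\eta$ |

We have $|\tilde s_i-s_i|\le\eta$, $|\tilde\lambda-\lambda|\le2\eta$ and $|\varepsilon\tilde\mu_2-\chi_D\lambda|\le\eta+\lambda\chi_E$. Lemmas 2.1, 4.1 and 4.2, together with $|E|\le\eta^2$, give

$$\|\delta^F-\bar\delta\|_Z\le C(1+\|\lambda\|_\infty)\,\eta\qquad\text{for every }F\subset E. \tag{4.1}$$

### 4.2. The Response to a Change of the Mixed Constraint

Let $\theta:=\chi_{\Omega_2}$ and $\mathcal H:=L^2(I)$, with functions extended by zero. For $v\in\mathcal H$ put

$$y^v:=S_\theta v,\qquad u^v:=v-\theta y^v/\varepsilon ,$$

so that $y^v=Su^v$. We give $\mathcal H$ the scalar product $\langle v,w\rangle:=(y^v,y^w)+\gamma(u^v,u^w)$. Since $u^v=v$ on $I$, its norm is equivalent to the $L^2$ norm, and

$$\gamma\|u^v\|_2^2\le\|v\|_{\mathcal H}^2\le C\|u^v\|_2^2 . \tag{4.2}$$

Define $T:\mathcal H\to L^2(E)$ by $Tv:=y^v|_E$. As $H^2(\Omega)$ embeds into $C^{0,1/2}(\overline\Omega)$, we have $Tv(x)=\langle k_x,v\rangle$ for a continuous map $x\mapsto k_x\in\mathcal H$ with $\|k_x\|_{\mathcal H}\le C$.

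**Lemma 4.3.** *There is $c_0\in(0,1/2]$ with the following property. Let $F\subset E$, $|m|\le c_0\eta\,\chi_F$ and $v:=T^*m$. Then $(\bar y+y^v,\bar u+u^v)$ is the solution for the parameter $\delta^F+(0,0,0,0,\chi_FTv)$.*

*Proof.* Put $\hat y:=y^v$, $\hat u:=u^v$ and $\hat p:=S_\theta^*(m-\hat y+\gamma\theta\hat u/\varepsilon)$. For $w\in\mathcal H$ we have $(m,y^w)=\langle v,w\rangle$. Therefore

$$(\hat p,w)=(m-\hat y+\gamma\theta\hat u/\varepsilon,\,y^w)=\gamma(\hat u,\,u^w+\theta y^w/\varepsilon)=\gamma(\hat u,w).$$

Thus $\hat p=\gamma\hat u$ on $I$. Define

$$\hat\mu_2:=m+\theta(\gamma\hat u-\hat p)/\varepsilon,\qquad \hat\mu_1:=\gamma\hat u-\hat p-\varepsilon\hat\mu_2 .$$

Then $\hat p=S^*(\hat\mu_2-\hat y)$. Hence adding these increments to the solution and multipliers for $\delta^F$ preserves (2.2) and (2.3).

The slacks change by $\hat s_1=\hat u$ and $\hat s_2=\varepsilon\hat u+\hat y-\chi_F\hat y$. By construction,

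* $\hat s_1=0$ on $\Omega_1$, and $\hat\mu_1=0$ off $\Omega_1$;
* $\hat s_2=0$ on $\Omega_2\cup F$, and $\hat\mu_2=0$ off $\Omega_2\cup F$.

So every zero entry of the table stays zero. Every other entry is at least $\eta$.

Finally, $\|v\|_{\mathcal H}\le C\|m\|_\infty$, and Lemma 2.1 gives $\|\hat y\|_\infty+\|\hat p\|_\infty\le C\|m\|_\infty$. The function $\hat u$ equals $\hat p/\gamma$ on $I$, $-\hat y/\varepsilon$ on $\Omega_2$, and $0$ on $\Omega_1$. Consequently all increments are bounded by $Cc_0\eta$, and (2.4) holds if $c_0$ is small. ☐

For the next lemma we use the strong unique continuation theorem [8, Theorem 17.2.6]. Let $U$ be open and connected, and let $y\in H^2_{\rm loc}(U)$ satisfy $|\sum a_{ij}\partial_i\partial_jy|\le\text{const}\,(|y|+|\nabla y|)$, where $(a_{ij})$ is real, symmetric, positive definite and Lipschitz. If $\int_{B_r(x_0)}y^2\,dx=O(r^n)$ for some $x_0\in U$ and all $n$, then $y=0$ in $U$. This applies to solutions of $A_\theta y=0$, with $(a_{ij})$ the symmetric part of $A_0$. The reduction to this theorem from a zero set of positive measure follows [3].

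**Lemma 4.4.** *For every $F\subset E$ of positive measure, $\chi_FT$ has infinite rank.*

*Proof.* Given $n$, choose pairwise disjoint closed balls $B^1,\dots,B^n\subset\Omega$ centered at density points of $I$. Take them so small that $F$ meets $U:=\Omega\setminus\bigcup_iB^i$ in a set of positive measure. Since $N\ge2$, the open set $U$ is connected.

Suppose that $y:=S_\theta\sum_i\alpha_i\chi_{I\cap B^i}$ vanishes on $F$. In $U$ we have $A_\theta y=0$. At a density point of $F\cap U$, estimate (2.1) gives, for small $r$,

$$\int_{B_r}y^2\,dx\le C\,\frac{|B_r\setminus F|}{|B_r|}\int_{B_{2r}}y^2\,dx .$$

The ratio tends to zero with $r$. Iteration over dyadic radii shows that $y$ vanishes to infinite order there. Hence $y=0$ in $U$.

The function $\chi_{B^i}y$ is then the product of $y$ and a smooth cutoff, and it equals $\alpha_iS_\theta\chi_{I\cap B^i}$. It vanishes in $U$, whereas $S_\theta\chi_{I\cap B^i}>0$ by Lemma 2.1. So every $\alpha_i$ is zero, and the rank is at least $n$. ☐

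The following statement turns infinite rank into a quantitative lower bound. It is proved in the Appendix.

**Proposition 4.5.** *Let $\mathcal H$ be a separable real Hilbert space and $E\subset\mathbb R^N$ a set with $0<|E|<\infty$. Let $x\mapsto k_x\in\mathcal H$ be measurable and bounded on $E$, and put $Tv(x):=\langle k_x,v\rangle$. Suppose that $\chi_FT$ has infinite rank for every $F\subset E$ of positive measure. Then for infinitely many $l\in\mathbb N$ there are a measurable $F\subset E$ and a function $m$ with $|m|\le\chi_F$ such that, with $\tau:=2^{-l}$,*

$$\|TT^*m\|_{L^\infty(F)}\le2\tau,\qquad \|T^*m\|_{\mathcal H}\ge\frac{\tau^{1/2}}{8l^2}.$$

## 5. Characterization of Lipschitz Stability

**Theorem 5.1.** *Let (A1)–(A3) hold, and let $\mathcal G$ be the set of parameters satisfying (A4) or (A5).*

*(i) The set $\mathcal G$ is open and dense in $Z$. There is a constant $L$, depending only on $\Omega,A,\varepsilon,\gamma$, such that*

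$$\|y_{\delta'}-y_\delta\|_{H^2(\Omega)}+\|u_{\delta'}-u_\delta\|_{L^\infty(\Omega)}\le L\,\|\delta'-\delta\|_Z$$

*whenever the segment from $\delta$ to $\delta'$ lies in $\mathcal G$.*

*(ii) Let $\bar\delta\notin\mathcal G$, and let $\mathcal B\subset Z$ be any open ball centered at $\bar\delta$. There is $C_{\mathcal B}$ such that*

$$\|y_{\delta'}-y_\delta\|_{H^2(\Omega)}+\|u_{\delta'}-u_\delta\|_{L^2(\Omega)}\le C_{\mathcal B}\,\|\delta'-\delta\|_Z^{1/2}\qquad\text{for all }\delta,\delta'\in\mathcal B.$$

*There is also $c>0$ such that, for arbitrarily small $t>0$, one can find $\delta,\delta'\in\mathcal B$, differing only in their fifth component, with*

$$\|\delta'-\delta\|_Z=t,\qquad \|u_{\delta'}-u_\delta\|_{L^2(\Omega)}\ge c\,\frac{t^{1/2}}{|\log t|^{2}}. \tag{5.1}$$

*Proof.* (i) Lemma 3.4 gives openness and the local estimate with a uniform constant. Subdividing the segment gives the stated estimate.

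For density, take any $\bar\delta\in Z$, $\mu\in\Lambda(\bar\delta)$ and $\eta>0$, and let $D$ be as in Lemma 4.2. Apply Lemma 4.1 with

$$\tilde\mu_1=\chi_{\Omega\setminus D}\lambda,\qquad \tilde\mu_2=\chi_D\lambda/\varepsilon,\qquad \tilde s_1=s_1+\eta\chi_D,\qquad \tilde s_2=s_2+\eta\chi_{\Omega\setminus D}.$$

This gives $\|\tilde\delta-\bar\delta\|_Z\le3\eta$ and $\sigma(\tilde\delta)\ge\eta$.

(ii) The upper bound is Proposition 3.1. For the lower bound, use (4.1) to fix $\eta$ so that all $\delta^F$ lie in the ball concentric with $\mathcal B$ of half the radius. By Lemma 4.4, Proposition 4.5 applies to the operator $T$ of Section 4.2. Let $l,\tau,F,m$ be as provided there, with $l$ large, and put

$$v:=c_0\eta\,T^*m,\qquad \delta:=\delta^F,\qquad \delta':=\delta^F+(0,0,0,0,\chi_FTv).$$

Then $t:=\|\delta'-\delta\|_Z\le2c_0\eta\tau\le\tau$, so $\delta'\in\mathcal B$. By Lemma 4.3 and (4.2),

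$$\|u_{\delta'}-u_\delta\|_2=\|u^v\|_2\ge\frac{c_0\eta}{C}\,\frac{\tau^{1/2}}{l^2}\ge c\,\frac{\tau^{1/2}}{|\log\tau|^2},$$

with $c>0$ independent of $l$. In particular $t>0$. Since $t\mapsto t^{1/2}|\log t|^{-2}$ is increasing on $(0,1)$, (5.1) follows. ☐

**Corollary 5.2.** *Under (A1)–(A3), the following are equivalent for $\bar\delta\in Z$.*

*(a) Estimate (1.3) holds, for some $L$, on a neighborhood of $\bar\delta$.*

*(b) The map $\delta\mapsto u_\delta\in L^2(\Omega)$ is Hölder continuous on a neighborhood of $\bar\delta$ with some exponent larger than $1/2$.*

*(c) The parameter $\bar\delta$ satisfies (A4) or (A5).*

*If both constraints are inactive on a common set of positive measure at $\bar\delta$, then these statements are equivalent to (A4) alone.*

*Proof.* Theorem 5.1(i) gives (c)⇒(a), and (a)⇒(b) is clear. Estimate (5.1) gives (b)⇒(c). All multipliers vanish where both constraints are inactive, so (A5) fails in the last situation. ☐

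**Remark 5.3.** The function $\sigma$ is continuous on $Z$. By Theorem 5.1 it is Lipschitz, with a constant $C$, near every point where it is positive. It therefore stays positive on the open ball of radius $\sigma(\bar\delta)/C$ about $\bar\delta$, and (1.3) holds on that ball. This recovers [1, Theorem 4.2], with a radius proportional to the separation.

If $u_d,y_c,\bar\delta_2,\bar\delta_4,\bar\delta_5$ are continuous on $\overline\Omega$, then so are the slacks, by (2.5). In that case one common point of the two active sets rules out (A4). If the inactive set is nonempty, it also rules out every exponent above $1/2$.

We close by showing that the statements of Section 3.1 about $L^q$ and $L^\infty$ are optimal in general.

**Proposition 5.4.** *Let $y_d=u_d=y_c=0$. On no neighborhood of $0\in Z$ is the map $\delta\mapsto u_\delta$ Hölder continuous into $L^q(\Omega)$, $2\le q<\infty$, with an exponent larger than $1/q$. On no such neighborhood is it uniformly continuous into $L^\infty(\Omega)$.*

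*Proof.* Fix a closed ball $E\subset\Omega$ and a point $x_0\in\Omega\setminus E$, and let $I:=B_h(x_0)$ with $h$ small. Put

$$p:=S^*\chi_E,\qquad M:=\|p\|_\infty+\varepsilon,\qquad u':=\chi_I\,p/\gamma,\qquad y':=Su'\ge0,$$

$$\delta:=(0,\,-M\chi_{\Omega\setminus I},\,0,\,0,\,0),\qquad \delta':=(y',\,-M\chi_{\Omega\setminus I},\,0,\,0,\,\chi_Ey').$$

For $\delta$, system (2.2)–(2.4) is solved by $u=0$, $\mu_2=0$ and $\mu_1=M\chi_{\Omega\setminus I}$. For $\delta'$ it is solved by $(y',u',p)$ with $\mu_2=\chi_E$ and $\mu_1=\chi_{\Omega\setminus I}(M-p)-\varepsilon\chi_E\ge0$.

By Lemma 2.1, $\|y'\|_2=O(|I|)$ as $h\to0$. Since $Ay'=0$ on a fixed neighborhood of $E$, (2.1) gives $\|y'\|_{L^\infty(E)}=O(|I|)$. Hence $\|\delta'-\delta\|_Z=O(|I|)$. On the other hand $p(x_0)>0$, so $\|u'\|_q\ge c|I|^{1/q}$ for $2\le q\le\infty$.

The parameters stay bounded as $h\to0$, and $\delta\mapsto u_\delta$ is positively homogeneous for these data. Scaling moves the example into any neighborhood of $0$. ☐

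Theorem 5.1(ii) concerns pairs of parameters near $\bar\delta$, and its perturbations are only bounded and measurable. It does not exclude better estimates when one parameter is fixed at $\bar\delta$, or when the perturbations are restricted to a smoother class. We do not know whether the logarithm in (5.1) can be removed.

## Appendix A. Proof of Proposition 4.5

Let $\|k_x\|\le\kappa$, where $\|\cdot\|$ is the norm of $\mathcal H$. The choice of a weight by an extremal problem in Step 1 is in the spirit of the change of density arguments of Banach space theory [11].

*Step 1: choice of a weight.* Let $\mathcal R:=\{\rho\in L^\infty(E):0\le\rho\le1\}$. For $\rho\in\mathcal R$, the operator $K_\rho:=T^*\rho T$ is nonnegative and has trace $\int_E\rho\|k_x\|^2dx$. Let $e_1(\rho)\ge e_2(\rho)\ge\cdots$ be its eigenvalues. By Ky Fan's principle,

$$\Theta_n(\rho):=\sum_{j>n}e_j(\rho)=\min_Q\int_E\rho\,\|k_x-Qk_x\|^2\,dx, \tag{A.1}$$

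where $Q$ ranges over the orthogonal projections of rank $n$. The projection onto the first $n$ eigenvectors attains the minimum. In particular $\Theta_n(\rho)\le\Theta_n(1)$, and $\Theta_n(1)\to0$ as $n\to\infty$.

The operator $T:\mathcal H\to L^2(E)$ is Hilbert–Schmidt, hence compact. So weak* convergence of $\rho$ implies norm convergence of $K_\rho$, and thus convergence of each eigenvalue. The trace converges as well. Therefore $\Theta_n$ is continuous on the weak* compact, metrizable set $\mathcal R$.

Let $\Phi(t):=|\log t|^{-1/2}$ for $0<t<1$, and $\Phi(0):=0$. Take $n$ so large that $\Theta_n(1)<1/2$ and $\Phi(\Theta_n(1))<|E|$. Let $\rho$ minimize

$$\Phi(\Theta_n(\rho))+\int_E(1-\rho)\,dx\qquad\text{over }\mathcal R.$$

Comparison with the weight $1$ shows that $F_0:=\{\rho>0\}$ has positive measure. Since $\ker K_\rho=\ker\chi_{F_0}T$, the operator $K_\rho$ has infinite rank. Hence $\Theta:=\Theta_n(\rho)>0$.

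Let $\psi_j$ be orthonormal eigenvectors of $K_\rho$ for the eigenvalues $e_j$. Let $Q$ be the projection onto the first $n$ of them, and put $d(x):=\|k_x-Qk_x\|^2$. For measurable $X\subset E$ and $0<h<1$, use $(1-h\chi_X)\rho$ as a competitor. By (A.1) and the monotonicity of $\Phi$,

$$\Phi\Big(\Theta-h\int_X\rho\,d\,dx\Big)+h\int_X\rho\,dx\ge\Phi(\Theta).$$

Letting $h\downarrow0$ gives $\Phi'(\Theta)\int_X\rho\,d\,dx\le\int_X\rho\,dx$. As $X$ is arbitrary,

$$d(x)\le\frac1{\Phi'(\Theta)}=2\,\Theta\,|\log\Theta|^{3/2}\qquad\text{a.e. in }F_0. \tag{A.2}$$

*Step 2: choice of a spectral block.* Let $J_l:=\{j>n:2^{-l-1}<e_j\le2^{-l}\}$. If $J_l\ne\emptyset$, then $2^{-l-1}<\Theta\le\Theta_n(1)$. So the least such $l$ tends to infinity with $n$. For large $n$, the sum of $l^{-3/2}$ over these $l$ is less than $1$. Hence there is an $l$ with

$$W:=\sum_{j\in J_l}e_j\ge\Theta\,l^{-3/2}.$$

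Put $J:=J_l$, $\tau:=2^{-l}$ and $V:=2l^3W$. For large $n$ we have $|\log\Theta|\le(l+1)\log2\le l$. With (A.2) this gives

$$\sum_{j\in J}\langle k_x,\psi_j\rangle^2\le d(x)\le V\quad\text{a.e. in }F_0,\qquad \#J\le\frac{2W}{\tau}\le\frac1\tau. \tag{A.3}$$

*Step 3: choice of signs.* Let $\xi_j$, $j\in J$, be independent uniform random signs, and put

$$w:=\sum_{j\in J}\xi_j\psi_j,\qquad v:=K_\rho w=\sum_{j\in J}\xi_je_j\psi_j,\qquad M:=2\sqrt{lV}.$$

For every choice of signs,

$$\|v\|^2\ge\frac{\tau W}{2}=\frac{\tau V}{4l^3},\qquad |Tw|\le\sqrt{V/\tau}\quad\text{a.e. in }F_0, \tag{A.4}$$

where the second bound follows from (A.3).

Hoeffding's inequality [7] states that $|\sum_j\xi_j\alpha_j|>t$ has probability at most $2\exp\big(-t^2/(2\sum_j\alpha_j^2)\big)$. By (A.3) and $e_j\le\tau$, for almost every $x\in F_0$ each of the events

$$|Tw(x)|>M,\qquad |Tv(x)|>\tau M$$

has probability at most $2e^{-2l}\le2\tau^2$. By Fubini's theorem we can fix the signs so that the set $X\subset F_0$ on which either inequality holds satisfies $|X|\le4|E|\tau^2$.

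Define

$$F:=F_0\setminus X,\qquad m:=\frac{\chi_F\,\rho\,Tw}{M},\qquad g:=\frac{T^*(\chi_X\,\rho\,Tw)}{M}.$$

Then $|m|\le\chi_F$ and $T^*m=v/M-g$. By (A.4),

$$\|g\|\le\frac{\kappa\,|X|\sqrt{V/\tau}}{M}\le2\kappa|E|\,\tau^{3/2}.$$

Consequently,

$$\|TT^*m\|_{L^\infty(F)}\le\tau+2\kappa^2|E|\,\tau^{3/2},\qquad \|T^*m\|\ge\frac{\tau^{1/2}}{4l^2}-2\kappa|E|\,\tau^{3/2}.$$

Since $l\to\infty$ as $n\to\infty$, both asserted bounds hold for all large $n$. ☐
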